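\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{open}{Open problem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title[A super-homogeneous Hersch-Protter inequality]{On the sharp Hersch-Protter inequality\\ in the super-homogeneous case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the Hersch-Protter inequality, with sharp constant, to Poincar\'e-Sobolev constants $\lambda_{p,q}$ with $q>p$: among convex sets of given inradius, the slab is a minimizer. This is proved in every dimension and for every $1<p<\infty$, for $q$ in an interval which asymptotically fills the subcritical range as the dimension grows. The estimate carries a dimension-free remainder term, which strengthens the case $q=p$ as well. For the remaining exponents we only prove that the slab is a local minimizer.
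\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $N\ge 2$ and $1<p\le q<\infty$. The {\it generalized principal frequency} of an open set $\Omega\subset\R^N$ is
\[
\lambda_{p,q}(\Omega)=\inf_{u\in C^\infty_0(\Omega)\setminus\{0\}}\frac{\displaystyle\int_\Omega|\nabla u|^p\,dx}{\displaystyle\left(\int_\Omega |u|^q\,dx\right)^{p/q}}.
\]
We always take $q$ {\it subcritical}, that is
\[
\theta:=N\left(\frac1p-\frac1q\right)<1 .
\]
This means $q<p^*=Np/(N-p)$ when $p<N$, and is no restriction when $p\ge N$. Under dilations we have $\lambda_{p,q}(t\,\Omega)=t^{-\beta}\lambda_{p,q}(\Omega)$, where
\[
\beta=p\,(1-\theta)=p-N+N\,\frac pq\in(0,p].
\]

Suppose that $\Omega$ is convex, with inradius $R_\Omega$. For $q=p$, the {\it Hersch-Protter inequality} reads
\begin{equation}\label{HP}
\lambda_{p,p}(\Omega)\ge\left(\frac{\pi_p}{2}\right)^p\frac{1}{R_\Omega^p}=\frac{\lambda_{p,p}(S)}{R_\Omega^p},\qquad\mbox{where } S=\R^{N-1}\times(-1,1),
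\end{equation}
and $\pi_p^p$ is the first Dirichlet eigenvalue of the $p-$Laplacian on $(0,1)$. The case $p=2$ goes back to Hersch \cite{He} and Protter \cite{Pr}. For general $p$, see Kajikiya \cite{Ka} and Brasco \cite[Theorem 1.1]{Br}; other proofs are in \cite{PZ,DP}. Recently, Saracco \cite{Sa} showed that the sequences which saturate \eqref{HP} are those converging locally to a slab, up to similarities.

For $q<p$ the inradius alone gives no lower bound, and sharp substitutes involving further geometric quantities have been found in \cite{BM,PZ,PP}. In the {\it super-homogeneous case} $q>p$, by interpolation one gets from \eqref{HP}
\begin{equation}\label{rough}
\lambda_{p,q}(\Omega)\ge \frac{C(N,p,q)}{R_\Omega^\beta},
\end{equation}
see \cite[Proposition 6.3]{Br}. The open problem which closes \cite{Br} asks for the best constant in \eqref{rough}. We know of no published answer, for any $q>p$.

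The natural candidate is $\lambda_{p,q}(S)$. Let $w_\Omega\ge 2R_\Omega$ be the {\it minimal width} of $\Omega$, i.e. the width of the thinnest slab containing it. If $w_\Omega=2R_\Omega$, the comparison with the slab follows by inclusion. The difficulty lies in sets like simplices, which fit in no slab with the same inradius. For $q=p$ one cuts such a set into segments and adds up one-dimensional inequalities. For $q>p$ this cannot be exact, since the extremals of the slab decay at infinity (see \cite{BBP}) and thus depend on all the variables.

\subsection{The results of this paper}
We are going to study the inequality
\begin{equation}\label{main}
\lambda_{p,q}(\Omega)\ge\frac{\lambda_{p,q}(S)}{R_\Omega^\beta}\,\left(\min\left\{\frac{w_\Omega}{2R_\Omega},\,1+\varepsilon\right\}\right)^{\beta}.
\end{equation}
The last factor is at least $1$. Thus \eqref{main} gives \eqref{rough} with the constant $\lambda_{p,q}(S)$.

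\begin{theorem}\label{teo:main}
Let $1<p<\infty$ and $0<\theta_0<1$. There exists $\varepsilon=\varepsilon(p,\theta_0)>0$, independent of the dimension, with the following property. If $N\ge2$,
\[
p\le q\le p+\varepsilon\qquad\mbox{and}\qquad N\left(\frac1p-\frac1q\right)\le\theta_0,
\]
then \eqref{main} holds for every open convex set $\Omega\subset\R^N$ with $R_\Omega<\infty$. In particular
\begin{equation}\label{sharp}
\lambda_{p,q}(\Omega)\ge\frac{\lambda_{p,q}(S)}{R_\Omega^\beta}.
\end{equation}
The constant is optimal: equality holds for slabs, and in the limit $L\to\infty$ for the bounded sets $(-L,L)^{N-1}\times(-1,1)$.
\end{theorem}

For every $N$ and $p$, this solves the problem of \cite{Br} on an interval of exponents $q>p$. When $N$ is large, the condition $q\le p+\varepsilon$ follows from $\theta\le\theta_0$. Since $\theta_0<1$ is arbitrary, {\it the exponents covered fill a proportion of $(p,p^*)$ which tends to $1$ as $N\to\infty$}. For the Laplacian we can say more.

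\begin{theorem}\label{teo:two}
There exist universal constants $\gamma_0,\varepsilon>0$ such that, for $N\ge 2$,
\[
p=2\qquad\mbox{and}\qquad 2<q\le 2+\frac{4}{N-2+\gamma_0},
\]
inequality \eqref{main} holds for every open convex set $\Omega\subset\R^N$ with $R_\Omega<\infty$.
\end{theorem}

The upper bound on $q$ is the critical Sobolev exponent of dimension $N+\gamma_0$. Out of the interval $(2,2^*)$, whose length is $4/(N-2)$, only a portion of length $O(N^{-2})$ is left out. Our last result needs no restriction on the exponent.

\begin{theorem}\label{teo:local}
Let $N\ge2$, $1<p<\infty$ and let $q>p$ be subcritical. There exists $\varepsilon=\varepsilon(N,p,q)>0$ such that \eqref{main} holds for every open convex set with $w_\Omega\le 2\,(1+\varepsilon)\,R_\Omega<\infty$.
\end{theorem}

\begin{remark}[The homogeneous case]
For $q=p$, Theorem \ref{teo:main} improves \eqref{HP} by a remainder term. This is linear in $w_\Omega/(2R_\Omega)-1$ when the latter is small, with constants depending on $p$ only.
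\end{remark}

\begin{remark}[Limitations]
We do not prove \eqref{sharp} for all convex sets and all subcritical $q$, and we do not treat $q=\infty$. The constants $\varepsilon$ and $\gamma_0$ come from arguments by contradiction and are not computed.
\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:2} reduces the problem to simplices and gives a dimension-free way to recognize that a simplex is almost flat. Section \ref{sec:3} contains the main idea. We stretch a hypothetical counterexample until it becomes a slab. At some time the stretching must increase the deficit in \eqref{main}. If the simplex is almost flat at that time, a fixed fraction of the energy of its extremal has to concentrate near a subspace of codimension two. In Sections \ref{sec:4} and \ref{sec:5} we prove flatness and exclude concentration, which gives Theorems \ref{teo:main} and \ref{teo:two}. Section \ref{sec:6} contains the proof of Theorem \ref{teo:local} and the question that remains open.

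\section{Preliminaries}\label{sec:2}

\subsection{Notation}
We set $\Lambda=\lambda_{p,q}(S)>0$ and $p'=p/(p-1)$. Functions in $W^{1,p}_0(\Omega)$ are extended by zero. An {\it extremal} of $\Omega$ is a function $u\in W^{1,p}_0(\Omega)$ with $u\ge0$, $\|u\|_q=1$ and $\|\nabla u\|_p^p=\lambda_{p,q}(\Omega)$. Bounded sets have extremals, by compactness of the Sobolev embedding. We write $x=(x',x_N)$ and $\nu=(\nu',\nu^N)$.

\begin{definition}
A {\it normalized simplex} in $\R^N$ is a set
\[
T=\{x\in\R^N:\ d_i(x):=1-\langle x,\nu_i\rangle>0\ \mbox{ for } i=0,\dots,N\},
\]
where the unit vectors $\nu_i$ span $\R^N$ and $\sum_i a_i\nu_i=0$, for some weights $a_i>0$ with $\sum_i a_i=1$.
\end{definition}

Up to a factor, this is the only linear relation among the $\nu_i$. We have
\begin{equation}\label{sumd}
\sum_i a_i\,d_i\equiv1,
\end{equation}
and so $R_T=1$. We call $F_i=\overline T\cap\{d_i=0\}$ the faces of $T$.

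\begin{remark}\label{rem:z}
Let $z_0,\dots,z_N$ span $\R^N$, with $\sum z_i=0$, and let $\sum h_i=1$. Then the set $\{x: \langle x,z_i\rangle<h_i \mbox{ for all } i\}$ is a translate of $R\,T$, where $T$ is the normalized simplex given by
\[
R=\Big(\sum_i|z_i|\Big)^{-1},\qquad \nu_i=\frac{z_i}{|z_i|},\qquad a_i=R\,|z_i|.
\]
Indeed, the numbers $h_i-R|z_i|$ add up to zero, hence they equal $\langle\xi,z_i\rangle$ for some $\xi\in\R^N$.
\end{remark}

We measure the {\it flatness} of a normalized simplex by
\[
\kappa=\kappa_T:=\max_{|e|=1}\sum_i a_i|\langle\nu_i,e\rangle|=2\max_{I\subset\{0,\dots,N\}}\Big|\sum_{i\in I}a_i\nu_i\Big|\in(0,1].
\]
Let $I_+$ be a maximizing set of indices and let $I_-$ be its complement. Orthonormal coordinates are {\it adapted} to $T$ if
\[
\sum_{i\in I_\pm}a_i\nu_i=\pm\frac\kappa2\,e_N .
\]
In this case $\pm\nu_i^N>0$ for $i\in I_\pm$, since otherwise removing $i$ would increase the length of the sum. With $W_\pm=(2/\kappa)\sum_{i\in I_\pm}a_i$, we have
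\begin{equation}\label{halves}
\sum_{i\in I_\pm}a_i\,d_i(x)=\frac\kappa2\,(W_\pm\mp x_N).
\end{equation}
From this and Jensen's inequality we get
\begin{equation}\label{slab}
T\subset\{-W_-<x_N<W_+\},\qquad W_++W_-=\frac2\kappa,\qquad \sum_i a_i|\nu_i'|^2\le1-\kappa^2 .
\end{equation}

\subsection{A geometric lemma}
The reduction to circumscribed polyhedra is taken from \cite{He,Pr}, see also \cite[Section 2]{Br}. We need the polyhedron to be a bounded simplex.

\begin{lemma}\label{lm:simplex}
Suppose that \eqref{main} fails for some $\varepsilon>0$ and some open convex set $\Omega$ with $R_\Omega<\infty$. Then there exists a normalized simplex $T$ such that
\begin{equation}\label{bad}
\lambda_{p,q}(T)<\Lambda\,\big(\min\{1/\kappa_T,\,1+\varepsilon\}\big)^\beta .
\end{equation}
If $\Omega$ is bounded and $R_\Omega=1$, we can also require that $2\,T$ contains a translate of $\Omega$.
\end{lemma}

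\begin{proof}
The frequency, the inradius and the minimal width of $\Omega\cap B_L(0)$ converge to those of $\Omega$ as $L\to\infty$. Thus we can assume that $\Omega$ is bounded and that $B_1(0)$ is a largest ball in $\Omega$. The origin lies in the convex hull of $\partial\Omega\cap\partial B_1(0)$, otherwise the ball could be moved and enlarged. By Carath\'eodory's theorem, $\sum_{i=0}^N a_i\nu_i=0$ for some $a_i>0$ and some contact points $\nu_i$, possibly repeated. By convexity, $\langle x,\nu_i\rangle<1$ on $\Omega$.

We perturb $a_1\nu_1,\dots,a_N\nu_N$ into a basis $z_1,\dots,z_N$ and set $z_0=-(z_1+\dots+z_N)$. Let $T$ be the normalized simplex with normals $z_i/|z_i|$. Given $1<r<2$, we have $\Omega\subset r\,T$ if the perturbation is small, because $\Omega$ is bounded. Then $\lambda_{p,q}(T)\le r^\beta\lambda_{p,q}(\Omega)$, while $w_\Omega\le 2r/\kappa_T$ by \eqref{slab}. For $r$ close to $1$ we obtain \eqref{bad}.
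\end{proof}

\subsection{Recognizing flat simplices}
We recall Hersch's decomposition, used also in \cite[Section 4]{Br}. Let $T\subset\R^j$ be a normalized simplex, $j\ge1$, and split it into the pyramids $T_i=\{y\in T: d_i(y)=\min_l d_l(y)\}$. For $y$ in the interior of $T_i$ we set $\nu(y)=\nu_i$. The line through $y$ with direction $\nu_i$ meets $T_i$ in a segment which starts at a point $b(y)$ and ends on $F_i$. Its length is
\[
\ell(y)=\min_l d_l(b(y))\in(0,1].
\]
For a function $u$ of $(y,z)\in T\times\R^k$, $k\ge0$, we write
\[
\partial_\nu u=\langle\nabla_yu,\nu\rangle\qquad\mbox{and}\qquad\nabla_\tau u=\nabla_yu-\partial_\nu u\;\nu.
\]
Integration along the segments gives
\begin{equation}\label{poinc}
\|u\|_p\le\|\nabla u\|_p,\qquad\mbox{for every } u\in W^{1,p}_0(T\times\R^k).
\end{equation}

\begin{lemma}\label{lm:flat}
For every $u\in W^{1,p}_0(T\times\R^k)$ we have
\[
(1-\kappa_T)\,\|u\|_p\le 2\,p\,\Big(\|\nabla_\tau u\|_p+\|(1-\ell)\,\partial_\nu u\|_p\Big).
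\]
\end{lemma}

\begin{proof}
The matrix $M=\sum a_i\,\nu_i\otimes\nu_i$ has trace $1$, and $\langle Me,e\rangle\le\kappa_T$ for $|e|=1$. For $y\in\overline T$,
\[
|My|\le\sum_i a_i|\langle y,\nu_i\rangle|=2\sum_i a_i\langle y,\nu_i\rangle_+\le2\,\big(1-\min_i d_i(y)\big).
\]
In particular $|My|\le2$ and $|Mb|\le2\,(1-\ell)$. By density we take $u$ smooth with compact support, and we set $f=|u|^p$. Writing $y=b+t\,\nu$ with $0<t<\ell$, we get
\[
\int f=-\int\langle My,\nabla_yf\rangle=-\int\langle My,\nabla_\tau f\rangle-\int\langle Mb,\nu\rangle\,\partial_\nu f-\int\langle M\nu,\nu\rangle\,t\,\partial_\nu f .
\]
On each segment $-\int_0^\ell t\,\partial_\nu f\,dt=\int_0^\ell f\,dt$, so the last term is at most $\kappa_T\int f$. We estimate the other two by H\"older's inequality.
\end{proof}

The next result permits us to work with a bounded number of variables, whatever $N$ is.

\begin{lemma}[Grouping the faces]\label{lm:group}
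For every integer $m\ge1$ and every $0<\eta\le1/(4p')$ there exists $J=J(m,\eta)$ with the following property. Let $T\subset\R^N$ be a normalized simplex and $u\in W^{1,p}_0(T)\setminus\{0\}$. Let $Y$ be a subspace with $1\le\dim Y\le m$, such that
\[
\|\partial_eu\|_p\le\eta\,\|u\|_p,\qquad\mbox{for every unit vector } e\perp Y.
\]
Then there exist $1\le j\le\min\{J,N\}$, a normalized simplex $T'\subset\R^j$ and $1\le R\le1+4p'\eta$ such that $\kappa_{T'}\le R\,\kappa_T$ and, up to a rigid motion, $T\subset (R\,T')\times\R^{N-j}$.
\end{lemma}

\begin{proof}
Let $\nu_i^\perp$ be the projection of $\nu_i$ on $Y^\perp$, and let $\overline d_i=\int d_i|u|^p/\int|u|^p$. If $\nu_i^\perp\neq0$, we use Jensen's inequality and then the one-dimensional Hardy inequality in the direction $e=\nu_i^\perp/|\nu_i^\perp|$. This gives
\[
\frac{|\nu_i^\perp|}{\overline d_i}\,\|u\|_p\le|\nu_i^\perp|\,\Big\|\frac{u}{d_i}\Big\|_p\le p'\,\|\partial_eu\|_p\le p'\eta\,\|u\|_p .
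\]
By \eqref{sumd}, we obtain $\sum a_i|\nu_i^\perp|\le p'\eta$.

Fix an $\eta-$net of the unit sphere of $Y$, with at most $J(m,\eta)$ points. To each index $i$ we assign a point $e$ of the net such that $\langle\nu_i,e\rangle\ge1-|\nu_i^\perp|-\eta$. This splits the indices into nonempty groups $I_0,\dots,I_j$. We set
\[
z_l=\sum_{i\in I_l}a_i\nu_i,\qquad h_l=\sum_{i\in I_l}a_i .
\]
Then $1\ge\sum|z_l|\ge1-2p'\eta\ge 1/2$, and so $j\ge1$. The only linear relation among the $z_l$ is $\sum z_l=0$, thus they span a space of dimension $j$. Moreover $\langle x,z_l\rangle<h_l$ on $T$. Remark \ref{rem:z} now provides $T'$ and $R=1/\sum|z_l|$. Finally, $\kappa_{T'}=R\max_{|e|=1}\sum|\langle z_l,e\rangle|\le R\,\kappa_T$.
\end{proof}

\section{Stretching a simplex}\label{sec:3}

In this section $q\ge p$ is any subcritical exponent. Let $u$ be an extremal of a normalized simplex $T$ and let $E=\|\nabla u\|_p^p$. For a $C^1$ vector field $X$ we define
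\begin{equation}\label{defP}
\mathcal P_u(X)=\frac1{\beta E}\int\Big[p\,|\nabla u|^{p-2}\langle DX\,\nabla u,\nabla u\rangle-\Big(|\nabla u|^p-\frac pq\,E\,u^q\Big)\,\mathrm{div}X\Big]dx .
\end{equation}
By a change of variables, $\beta\,\mathcal P_u(X)$ is the derivative at $t=0$ of the logarithm of the Rayleigh quotient of $u\circ(\mathrm{Id}-tX)^{-1}$. The following is a weak form of the classical Hadamard and Rellich-Pohozaev formulas. It requires no regularity of $u$.

\begin{lemma}\label{lm:pressure}
There exist nonnegative measures $\mu_i$ on $F_i$, with $\mu_i(F_i)=a_i$, such that
\[
\mathcal P_u(X)=\sum_i\int_{F_i}\langle X,\nu_i\rangle\,d\mu_i,\qquad\mbox{for every } X\in C^1(\R^N;\R^N).
\]
\end{lemma}

\begin{proof}
If $\langle X,\nu_i\rangle>0$ on $F_i$ for every $i$, then $\mathrm{Id}-tX$ maps $T$ into itself for small $t>0$. By minimality, $\mathcal P_u(X)\ge0$. The field $X(x)=x$ has normal component $1$ on every face and $\mathcal P_u(x)=1$. Adding a small multiple of it, we see that $\mathcal P_u(X)\ge0$ whenever all the normal components are nonnegative.

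Hence $\mathcal P_u(X)$ depends only on these components. It defines a positive functional of norm $1$ on a space of continuous functions on the disjoint union of the faces, and this space contains the constants. By the Hahn-Banach and Riesz theorems, it is represented by a probability measure $(\mu_0,\dots,\mu_N)$. Constant fields give $\sum\mu_i(F_i)\,\nu_i=0$, thus $\mu_i(F_i)=a_i$.
\end{proof}

\begin{proposition}\label{prop:stretch}
Suppose that a normalized simplex $T_0$ satisfies \eqref{bad}. Then there exists a normalized simplex $T$ satisfying \eqref{bad}, with $\kappa_T\ge\kappa_{T_0}$, such that in suitable adapted coordinates its extremals verify
\begin{equation}\label{star}
\mathcal P_u\big((x',0)\big)\le2\sum_i a_i|\nu_i'|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We take coordinates adapted to $T_0$ and set $\Psi_t(x)=(e^tx',x_N)$. Then
\[
\Psi_t(T_0)=\{x:\langle x,z_i(t)\rangle<a_i \mbox{ for all } i\},\qquad z_i(t)=a_i\,(e^{-t}\nu_i',\nu_i^N).
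\]
By Remark \ref{rem:z}, this is a translate of $R(t)\,T_t$. Here $R(t)=1/\sum|z_i(t)|$ and $T_t$ is a normalized simplex, with normals $\nu_i(t)$ and weights $a_i(t)$. A differentiation gives
\[
\frac{d}{dt}\log R(t)=\sum_i a_i(t)\,|\nu_i(t)'|^2 .
\]
Each length $|\sum_{i\in I}z_i(t)|$ is nonincreasing in $t$, and it is constant for $I=I_+$. Thus for $t\ge0$ the coordinates are adapted to $T_t$, and $\kappa_{T_t}=\kappa_{T_0}R(t)$. This number increases to $1$ as $t\to\infty$. We consider
\[
f(t)=\frac1\beta\,\log\frac{\lambda_{p,q}(T_t)}{\Lambda}-\log\min\Big\{\frac1{\kappa_{T_0}R(t)},\,1+\varepsilon\Big\},\qquad t\ge 0.
\]
We have $\lambda_{p,q}(T_t)=R(t)^\beta g(t)$, where $g(t)=\lambda_{p,q}(\Psi_t(T_0))$. By composing test functions with $\Psi_s$ we see that $g$ is locally Lipschitz, and so is $f$. By assumption $f(0)<0$. By \eqref{slab} we have $\lambda_{p,q}(T_t)\ge\Lambda\,\kappa_{T_t}^\beta$, so that $\liminf_{t\to\infty}f(t)\ge0$. Therefore there exists $t>0$ at which $f$ and $g$ are differentiable, with
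\[
f(t)<0\qquad\mbox{and}\qquad f'(t)>0 .
\]
We choose $T=T_t$, which satisfies \eqref{bad}. Let $u$ be an extremal of $T$. For both signs of $s$, the Rayleigh quotient of $u\circ\Psi_s^{-1}$ is at least $R(t)^\beta g(t+s)$, with equality at $s=0$. It follows that $(\log g)'(t)=-\beta\,\mathcal P_u((x',0))$. Hence
\[
0<f'(t)\le-\mathcal P_u\big((x',0)\big)+2\,\frac{d}{dt}\log R(t),
\]
which gives \eqref{star}.
\end{proof}

We now show that \eqref{star} localizes the measures $\mu_i$ in one horizontal direction.

\begin{proposition}\label{prop:conc}
Let $T$ and $u$ satisfy \eqref{star}. Then $\mathcal P_u(x_Ne_N)\le1$. Moreover, possibly after reflecting $x_N$, there exist a probability measure $\mathfrak m$ on $\partial T$, a unit vector $\zeta\in\R^{N-1}$ and numbers $c\in\R$, $0<\delta\le1$ such that
\begin{equation}\label{conc1}
\int|\langle x',\zeta\rangle-c|\,d\mathfrak m\le4\,\delta,\qquad T\subset\Big\{\langle x',\zeta\rangle<c+\frac2{\kappa\,\delta}\Big\},
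\end{equation}
and, for every $\chi\in C^1(\R^{N-1})$ with $0\le\chi\le1$,
\begin{equation}\label{conc2}
\Big|\mathcal P_u\big(\chi(x')\,(x_N+W_-)\,e_N\big)-\int\chi(x')\,d\mathfrak m\Big|\le2\,(1-\kappa^2).
\end{equation}
\end{proposition}

\begin{proof}
We introduce the probability measures $\mathfrak m_\pm=(2/\kappa)\sum_{i\in I_\pm}|\nu_i^N|\,\mu_i$ and the numbers
\[
P_\pm=\sum_{i\in I_\pm}\int\langle x',\nu_i'\rangle\,d\mu_i,\qquad H_\pm=\sum_{i\in I_\pm}a_i|\nu_i'|^2 .
\]
On $F_i$ we have $\langle x',\nu_i'\rangle=1-x_N\nu_i^N$. Thus, by \eqref{slab},
\begin{equation}\label{Ppm}
P_\pm=\frac\kappa2\int(W_\pm\mp x_N)\,d\mathfrak m_\pm\ge0 .
\end{equation}
In particular $\mathcal P_u(x_Ne_N)=1-P_+-P_-\le1$.

Assumption \eqref{star} reads $P_++P_-\le2\,(H_++H_-)$, and $H_++H_->0$ because the normals span $\R^N$. Up to a reflection, we can then suppose that $H_+>0$ and $P_+\le2H_+$. We take $\mathfrak m=\mathfrak m_+$. For $i\in I_+$, the affine function
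\[
\varphi_i=d_i-\nu_i^N\,(W_+-x_N)=1-\nu_i^NW_+-\langle x',\nu_i'\rangle
\]
depends on $x'$ only. By \eqref{halves}, on $\overline T$ we have $\sum_{i\in I_+}a_i|\varphi_i|\le\kappa\,(W_+-x_N)$. Consequently
\[
\sum_{i\in I_+}a_i\int|\varphi_i|\,d\mathfrak m\le2P_+\le4\sum_{i\in I_+}a_i|\nu_i'|^2 .
\]
So there is $i\in I_+$ with $\delta:=|\nu_i'|>0$ and $\int|\varphi_i|\,d\mathfrak m\le4\,\delta^2$. We write $\varphi_i=\delta\,(c-\langle x',\zeta\rangle)$. Since $\varphi_i>-2/\kappa$ on $T$, we obtain \eqref{conc1}.

By Lemma \ref{lm:pressure} and \eqref{slab}, the quantity inside the absolute value in \eqref{conc2} equals
\[
-\frac\kappa2\int\chi\,(W_+-x_N)\,d\mathfrak m_+-\frac\kappa2\int\chi\,(W_-+x_N)\,d\mathfrak m_- .
\]
By \eqref{Ppm}, its modulus is at most $P_++P_-\le 2\,(H_++H_-)\le2\,(1-\kappa^2)$.
\end{proof}

\begin{corollary}\label{coro:conc}
Let $T$ and $u$ satisfy \eqref{star}. After a rotation of the variables $x'$, there exists an interval $I$ of length $20$ such that
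\begin{equation}\label{conc}
\Big(\frac12-12\sqrt{1-\kappa^2}\Big)\,\beta\,E\le\frac{2p}{\kappa}\int_{\{x_1\in I\}}|\nabla u|^{p-2}\,\big(|\partial_1u|^2+|\partial_Nu|^2\big)\,dx .
\end{equation}
\end{corollary}

\begin{proof}
We can suppose $\zeta=e_1$. Take $\chi\in C^1(\R)$ with $0\le\chi\le1$ and $|\chi'|\le1$, equal to $1$ on $[-8,8]$ and to $0$ outside $(-10,10)$. Let $G(s)=\int_0^s\chi$ and $I=(c-10,c+10)$. The field
\[
X=\chi(x_1-c)\,(x_N+W_-)\,e_N-G(x_1-c)\,e_1
\]
is divergence free. By \eqref{conc1} and Markov's inequality, $\int\chi(x_1-c)\,d\mathfrak m\ge1/2$. By Lemma \ref{lm:pressure} and \eqref{slab},
\[
\mathcal P_u\big(G(x_1-c)\,e_1\big)\le10\sum_i a_i|\nu_i'|\le10\sqrt{1-\kappa^2}.
\]
Thus \eqref{conc2} yields $\mathcal P_u(X)\ge1/2-12\sqrt{1-\kappa^2}$. On the other hand, $DX$ vanishes for $x_1\notin I$, and on $T$ we have $|\langle DX\,\xi,\xi\rangle|\le(2/\kappa)(\xi_1^2+\xi_N^2)$. We conclude by \eqref{defP}.
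\end{proof}

\section{Proof of Theorem \ref{teo:main}}\label{sec:4}

Here $p$ and $\theta_0$ are fixed, $\theta\le\theta_0$ and $q\le p+1$. The letter $C$ denotes constants depending on $p$ and $\theta_0$ only, while $C_j$ may also depend on $j$. For $1\le j\le N$ we set $k=N-j$ and
\[
\Lambda_k=\lambda_{p,q}\big((-1,1)\times\R^k\big),\qquad\alpha=k\Big(\frac1p-\frac1q\Big)\le\theta_0 .
\]
For a function $u\in W^{1,p}(\R^N)$ of the variables $(y,z)\in\R^j\times\R^k$, we define
\[
U(y)=\|u(y,\cdot)\|_p,\qquad Q(y)=\|u(y,\cdot)\|_q,\qquad D(y)=\|\nabla_zu(y,\cdot)\|_p .
\]
If $k=0$, we mean $U=Q=|u|$ and $D^\alpha=1$. By H\"older's inequality, $U\in W^{1,p}(\R^j)$ with $\|\nabla U\|_p\le\|\nabla_yu\|_p$.

\begin{lemma}[Slices]\label{lm:slices}
Fix $j\ge 1$. The following facts hold, where $o(1)$ tends to $0$ as $q\to p$, uniformly with respect to $N$ and $u$:
\begin{itemize}
\item[(i)] $\Lambda\le(1+o(1))\,\Lambda_k$;
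\item[(ii)] $\Lambda^{1/p}\,Q\le C_j\,D^\alpha\,U^{1-\alpha}$ almost everywhere;
\item[(iii)] if $\|u\|_q=1$ and $\|u\|_p\le\|\nabla u\|_p\le4\,\Lambda^{1/p}$, then $\|Q\|_p\ge1-o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is trivial for $j=1$. Otherwise, fix a nontrivial $\psi\in C_0^\infty(\R^{j-1})$ and set $\psi_L=\psi(\cdot/L)$. We test $\Lambda$ with the product of $\psi_L$ and $v\in C^\infty_0((-1,1)\times\R^k)$. Since $\|v\|_p\le\|\nabla v\|_p$, we get
\[
\Lambda^{1/p}\le\Big(1+\frac{C_j}L\Big)\,\frac{\|\psi_L\|_p}{\|\psi_L\|_q}\,\Lambda_k^{1/p}.
\]
We let $q\to p$ and then $L\to\infty$.

(ii) We test $\Lambda$ with $\psi(y)\,\phi(z/s)$, where $\psi\in C^\infty_0((-1,1)^j)$ is fixed and $\phi\in W^{1,p}(\R^k)$. This gives
\[
\Lambda^{1/p}\,\|\phi\|_q\le C_j\,s^\alpha\,\big(s^{-1}\|\nabla\phi\|_p+\|\phi\|_p\big).
\]
For $k=0$ this is the claim. For $k\ge1$, we choose $s=\|\nabla\phi\|_p/\|\phi\|_p$ and apply the result to the slices of $u$.

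(iii) Let $p_j=p\,(1+1/j)$. By the Sobolev inequality in $\R^j$, we have $\|U\|_{p_j}\le C_j\Lambda^{1/p}$. By (ii) and H\"older's inequality,
\[
\|Q\|_r\le C_j,\qquad\mbox{where }\ \frac1r=\frac\alpha p+\frac{1-\alpha}{p_j}\le\frac1p-\frac{1-\theta_0}{p\,(j+1)} .
\]
For $q$ close to $p$ we can interpolate: $1=\|Q\|_q\le\|Q\|_p^{1-\sigma}\,\|Q\|_r^{\sigma}$, with $\sigma=o(1)$.
\end{proof}

We will use two elementary inequalities. The first is
\begin{equation}\label{el1}
1-s^a\ge\min\{a,1\}\,(1-s),\qquad\mbox{for } 0\le s\le1,\ a>0.
\end{equation}
For the second, let $\overline p=\max\{p,2\}$ and let $\rho$ be a function with $0\le\rho\le1$. Then
\begin{equation}\label{el2}
\|\rho\,\nabla u\|_p\le\left(\frac{\int\rho^2\,|\nabla u|^p}{\int|\nabla u|^p}\right)^{1/\overline p}\|\nabla u\|_p .
\end{equation}
This follows from $\rho^p\le\rho^2$ if $p\ge2$, and from H\"older's inequality if $p<2$.

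\begin{proof}[Proof of Theorem \ref{teo:main}]
The assertions on optimality are immediate, since the boxes exhaust $S$. Suppose that no $\varepsilon$ has the required property. By Lemma \ref{lm:simplex} and Proposition \ref{prop:stretch}, we get a sequence of dimensions $N$, exponents $q\to p$, normalized simplices $T$ and extremals $u$, such that \eqref{star} holds and
\[
E=\|\nabla u\|_p^p\le(1+o(1))\,\Lambda .
\]
We omit the index of the sequence. By \eqref{poinc}, Lemma \ref{lm:slices} (iii) applies to $u$. Points (ii) and (iii) with $j=1$ give $(1-o(1))\,\Lambda^{1/p}\le C\,\|\nabla u\|_p^\alpha\,\|u\|_p^{1-\alpha}$. As $\alpha\le\theta_0<1$, eventually we have
\begin{equation}\label{reverse}
\|\nabla u\|_p\le C\,\|u\|_p .
\end{equation}

\noindent{\bf Part 1: the simplices become flat.} We claim that $\kappa_T\to1$. Fix $0<\eta\le1/(4p')$. The nonnegative matrix $\int|\nabla u|^{p-2}\,\nabla u\otimes\nabla u$ has trace $E$. Let $Y$ be spanned by eigenvectors of its $\min\{m,N\}$ largest eigenvalues. For a unit vector $e\perp Y$ we have $\int|\nabla u|^{p-2}|\partial_eu|^2\le E/m$. Thus, by \eqref{el2} and \eqref{reverse},
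\[
\|\partial_eu\|_p\le C\,m^{-1/\overline p}\,\|u\|_p\le\eta\,\|u\|_p,
\]
for a suitable $m=m(p,\theta_0,\eta)$. Lemma \ref{lm:group} provides $T'\subset\R^j$ and $R\le1+4p'\eta$, with $j$ bounded along the sequence. After a rigid motion, the function $v(x)=R^{N/q}\,u(Rx)$ belongs to $W_0^{1,p}(T'\times\R^k)$. It satisfies
\begin{equation}\label{v}
\|v\|_q=1,\qquad\|\nabla v\|_p^p=R^\beta E\le(1+C\eta+o(1))\,\Lambda,\qquad\|v\|_p\le\|\nabla v\|_p\le C\,\|v\|_p .
\end{equation}

Let $Q$ be associated with $v$, and let $\Gamma$ be a segment of Hersch's decomposition of $T'$, with length $\ell$. We restrict $v$ to $\Gamma\times\R^k$ and reflect it evenly across the inner endpoint of $\Gamma$. For almost every $\Gamma$, this gives a test function for $(-\ell,\ell)\times\R^k$. The scaling exponent in dimension $k+1\le N$ is at least $\beta$, and $\ell\le1$. Hence
\[
\ell^\beta\int_{\Gamma\times\R^k}\big(|\partial_\nu v|^2+|\nabla_zv|^2\big)^{p/2}\ge2^{\frac pq-1}\,\Lambda_k\Big(\int_\Gamma Q^q\Big)^{p/q}\ge2^{\frac pq-1}\,\Lambda_k\int_\Gamma Q^p .
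\]
We integrate over the segments and use Lemma \ref{lm:slices} (i), (iii) and \eqref{v}. With $\rho=|\nabla_\tau v|/|\nabla v|$, we find
\[
\int\ell^\beta\,(1-\rho^2)^{p/2}\,|\nabla v|^p\ge(1-o(1))\,\Lambda\ge(1-C\eta-o(1))\int|\nabla v|^p .
\]
Since $\beta\ge p\,(1-\theta_0)$, by \eqref{el1} this implies
\[
\int\big(\rho^2+(1-\ell)^2\big)\,|\nabla v|^p\le(C\eta+o(1))\int|\nabla v|^p .
\]
Now Lemma \ref{lm:flat}, \eqref{el2} and \eqref{v} give $1-\kappa_{T'}\le C\,\eta^{1/\overline p}+o(1)$. Observe that $j$ enters only in the terms $o(1)$. Since $\kappa_T\ge\kappa_{T'}/R$ and $\eta$ is arbitrary, the claim follows.

\medskip
\noindent{\bf Part 2: the energy does not concentrate.} We use the coordinates and the interval $I$ of Corollary \ref{coro:conc}. Let $U,Q,D$ be associated with $u$, for $y=x_1$ and $z=(x_2,\dots,x_N)$. By \eqref{slab}, every slice of $T$ lies in a slab of $\R^{N-1}$ of width $2/\kappa_T$. Therefore
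\[
g(y):=\int|\nabla u(y,z)|^p\,dz\ge D(y)^p\ge\Lambda'\,Q(y)^p,\qquad\mbox{with }\Lambda'=\min\{\Lambda,\,\kappa_T^p\,\Lambda_{N-2}\}.
\]
By Part 1 and Lemma \ref{lm:slices} (i) with $j=2$, we have $\Lambda'=(1-o(1))\,\Lambda$. Since $\int g=E$, Lemma \ref{lm:slices} (iii) shows that $E=(1+o(1))\,\Lambda$ and
\begin{equation}\label{defect}
\int(g-D^p)\,dy\le\int(g-\Lambda'Q^p)\,dy=o(\Lambda).
\end{equation}
We apply \eqref{el1} and \eqref{el2} with $\rho=|\partial_1u|/|\nabla u|$, and deduce $\|\partial_1u\|_p^p=o(\Lambda)$. Consequently
\[
\sup U^p\le p\,\|u\|_p^{p-1}\,\|\partial_1u\|_p=o(\Lambda).
\]
By \eqref{defect}, Lemma \ref{lm:slices} (ii) and $\alpha\le\theta_0$, we end up with
\[
\int_{\{x_1\in I\}}|\nabla u|^p\,dx\le o(\Lambda)+\Lambda\int_IQ^p\,dy\le o(\Lambda)+C\,E^\alpha\Big(\int_IU^p\,dy\Big)^{1-\alpha}=o(E).
\]
This contradicts \eqref{conc}, because $\kappa_T\to1$ and $\beta\ge p\,(1-\theta_0)$.
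\end{proof}

\section{A larger range for the Laplacian}\label{sec:5}

We now take $p=2<q$ and set
\[
n=\frac{2q}{q-2},\qquad\gamma=n-N,\qquad\mbox{so that}\qquad\beta=\frac{2\gamma}n .
\]
The assumption of Theorem \ref{teo:two} reads $\gamma\ge\gamma_0$. Here $\beta$ may be very small, and errors of size $o(E)$ are no longer affordable. We use instead the following estimate. Its proof applies a Keller-type eigenvalue bound \cite{Ke} on each slice, in the spirit of the lifting argument of \cite{LW}.

\begin{lemma}\label{lm:keller}
Fix $j\ge1$. Consider a sequence of dimensions $N\ge j$, exponents $q$ and nonnegative functions $u\in W^{1,2}(\R^N)$, with
\[
\|u\|_q=1,\qquad E=\|\nabla u\|_2^2\le(1+\varepsilon)^\beta\Lambda,\qquad\gamma\to\infty,\qquad\varepsilon\to0 .
\]
Then, uniformly with respect to the orthogonal splitting $x=(y,z)\in\R^j\times\R^{N-j}$,
\[
\int|\nabla_yu|^2\,dx\le\Big(\frac{\pi^2}4+o(1)\Big)\int u^2\,dx .
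\]
\end{lemma}

\begin{proof}
Let $k=N-j$ and $r=(n-k)/2=(\gamma+j)/2$. Let $\lambda_\omega$ and $\psi$ be the first Dirichlet eigenvalue and eigenfunction of the box $\omega=(-L,L)^{j-1}\times(-1,1)$. Suppose that $\phi\in W^{1,2}(\R^k)\setminus\{0\}$, $V\ge0$ and $h>0$ satisfy
\begin{equation}\label{h}
\int_{\R^k}\big(V\phi^2-|\nabla\phi|^2\big)\,dz=h\int_{\R^k}\phi^2\,dz .
\end{equation}
We claim that
\begin{equation}\label{keller}
\Lambda^{n/2}\,h^r\le|\omega|\,\lambda_\omega^r\int_{\R^k}V^{n/2}\,dz .
\end{equation}
Both relations are preserved if we replace $(\phi,V,h)$ with $(\phi(s\,\cdot),s^2V(s\,\cdot),s^2h)$. So we can suppose $h=\lambda_\omega$. Then $v=\psi(y)\,\phi(z)$ is supported in a slab of width $2$, and
\[
\Lambda\,\|v\|_q^2\le\int|\nabla v|^2=\int V\,v^2\le\Big(|\omega|\int_{\R^k}V^{n/2}\,dz\Big)^{2/n}\,\|v\|_q^2 .
\]
This proves \eqref{keller}. For $k=0$ the same holds, with no integration in $z$.

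We now choose $\phi=u(y,\cdot)$ and $V=E\,\phi^{q-2}$, and we define $h(y)\in\R$ by \eqref{h}. We put $h(y)=0$ if $\phi=0$. Since $V^{n/2}=E^{n/2}\,\phi^q$, by integrating \eqref{keller} in $y$ we get
\[
\int h_+^r\,dy\le|\omega|\,\lambda_\omega^r\,(1+\varepsilon)^\gamma,\qquad\mbox{thus}\qquad\|h_+\|_r\le\lambda_\omega+o(1).
\]
With $U(y)=\|u(y,\cdot)\|_2$, we have
\[
\int|\nabla_yu|^2\,dx=\int\big(E\,u^q-|\nabla_zu|^2\big)\,dx=\int h\,U^2\,dy\le\|h_+\|_r\,\|U\|_{2r/(r-1)}^2 .
\]
We interpolate the last norm between $L^2$ and $L^{2+2/j}$, and use the Sobolev inequality in $\R^j$. The ratio $Z=\int|\nabla_yu|^2/\int u^2$ then satisfies
\[
Z\le(\lambda_\omega+o(1))\,\big(C_j\,(1+Z)\big)^{(j+1)/r}.
\]
As $r\to\infty$, this gives $\limsup Z\le\lambda_\omega$. Finally, $\lambda_\omega\to\pi^2/4$ as $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:two}]
If the statement is false, Lemma \ref{lm:simplex} and Proposition \ref{prop:stretch} produce a sequence of normalized simplices $T$ and extremals $u$, satisfying \eqref{star} and the assumptions of Lemma \ref{lm:keller}.

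\medskip
\noindent{\bf Part 1: the simplices become flat.} Fix $0<\eta\le1/8$ and an integer $m\ge3/\eta^2$. By Lemma \ref{lm:keller}, the $\min\{m,N\}$ largest eigenvalues of $\int\nabla u\otimes\nabla u$ eventually add up to at most $3\int u^2$. Thus Lemma \ref{lm:group} applies, with $Y$ spanned by the corresponding eigenvectors. We define $T'$, $R$ and $v$ as in Section \ref{sec:4}. Lemma \ref{lm:keller} and the one-dimensional Poincar\'e inequality on the segments of $T'$ give, respectively,
\[
\int|\nabla_yv|^2\le R^2\Big(\frac{\pi^2}4+o(1)\Big)\int v^2\qquad\mbox{and}\qquad\int\ell^2\,|\partial_\nu v|^2\ge\frac{\pi^2}4\int v^2 .
\]
We subtract and use $(1-\ell)^2\le1-\ell^2$. For a universal constant $C$, we obtain
\[
\int\Big(|\nabla_\tau v|^2+(1-\ell)^2\,|\partial_\nu v|^2\Big)\le(C\eta+o(1))\int v^2 .
\]
By Lemma \ref{lm:flat} we have $1-\kappa_{T'}\le C\sqrt\eta+o(1)$. As before, we infer that $\kappa_T\to1$.

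\medskip
\noindent{\bf Part 2: the energy does not concentrate.} We use the coordinates of Corollary \ref{coro:conc} and set $A=\int u^2$. By \eqref{slab}, for almost every $x'$,
\begin{equation}\label{vertical}
\int\Big(|\partial_Nu|^2-\frac{\pi^2\kappa_T^2}4\,u^2\Big)\,dx_N\ge0 .
\end{equation}
Lemma \ref{lm:keller} with $y=(x_1,x_N)$ then yields
\[
\int|\partial_1u|^2\,dx=o(A)\qquad\mbox{and}\qquad\int\Big(|\partial_Nu|^2-\frac{\pi^2\kappa_T^2}4\,u^2\Big)\,dx=o(A).
\]
The first relation gives $\int_{\{x_1\in I\}}u^2\le40\,\|u\|_2\,\|\partial_1u\|_2=o(A)$. The second one, together with \eqref{vertical}, then gives $\int_{\{x_1\in I\}}|\partial_Nu|^2=o(A)$. By \eqref{conc}, we conclude that $\beta E=o(A)$.

On the other hand, $\mathcal P_u(x_Ne_N)\le1$ by Proposition \ref{prop:conc}. By \eqref{defP}, this means
\[
2\int|\partial_Nu|^2\,dx\le\beta E+\Big(1-\frac2q\Big)E=\Big(1+\frac1\gamma\Big)\,\beta E=o(A),
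\]
in contradiction with \eqref{vertical}.
\end{proof}

\section{More general exponents}\label{sec:6}

In this section $N$, $p$ and the subcritical exponent $q>p$ are fixed. An extremal $v$ of $S$ solves $-\Delta_pv=\Lambda\,v^{q-1}$, and it is bounded by Moser's iteration. By \cite{Lie} it belongs to $C^1(\overline S)$. By the strong maximum principle and Hopf's lemma \cite{Va},
\begin{equation}\label{hopf}
v>0\ \mbox{ in } S\qquad\mbox{and}\qquad\nabla v\neq0\ \mbox{ on }\partial S .
\end{equation}
The next lemma is an instance of Lions' concentration-compactness principle \cite{Lio}.

\begin{lemma}\label{lm:compact}
Let $r_k\to1$ and let $u_k\in W_0^{1,p}(r_kS)$ be nonnegative, with $\|u_k\|_q=1$ and $\limsup_k\|\nabla u_k\|_p^p\le\Lambda$. Up to a subsequence and to translations in $x'$, the functions $u_k$ converge in $W^{1,p}(\R^N)$ to an extremal of $S$.
\end{lemma}

\begin{proof}
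We tile $\R^N$ by unit cubes $K$ and add up the Sobolev inequalities on them. This gives
\[
1\le C\,\sup_K\|u_k\|_{L^q(K)}^{q-p}\,\|u_k\|_{W^{1,p}}^p.
\]
Thus, after translations, a subsequence converges weakly in $W^{1,p}$ and strongly in $L^q_{\rm loc}$ to some $v\in W^{1,p}_0(S)$, with $s:=\int v^q\in(0,1]$. Multiplying $u_k$ by a cut-off function which vanishes for $|x'|\le L$ and equals $1$ for $|x'|\ge2L$, we get
\[
\|\nabla u_k\|_{L^p(\{|x'|>L\})}\ge\big(r_k^{-\beta}\Lambda\big)^{1/p}\Big(1-\int_{\{|x'|<2L\}}u_k^q\Big)^{1/q}-\frac CL .
\]
We let $k\to\infty$ and then $L\to\infty$. By lower semicontinuity on $\{|x'|<L\}$,
\[
\Lambda\ge\|\nabla v\|_p^p+\Lambda\,(1-s)^{p/q}\ge\Lambda\,\big(s^{p/q}+(1-s)^{p/q}\big).
\]
Since $q>p$, this forces $s=1$ and $\|\nabla v\|_p^p=\Lambda$. Strong convergence follows from uniform convexity and the Poincar\'e inequality in $2S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:local}]
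Suppose that the statement is false. By exhaustion and scaling, we find bounded convex sets $\Omega_k$ with
\[
R_{\Omega_k}=1,\qquad w_{\Omega_k}\to2,\qquad\lambda_{p,q}(\Omega_k)<\Lambda\,(w_{\Omega_k}/2)^\beta .
\]
For $k$ large they violate \eqref{main} with $\varepsilon=1$. Let $T_k$ be the simplices given by Lemma \ref{lm:simplex}.

\medskip
\noindent{\bf Part 1: the simplices become flat.} After rigid motions, Lemma \ref{lm:compact} applies to the extremals of $\Omega_k$. By \eqref{hopf}, we have $|K\setminus\Omega_k|\to0$ for every compact $K\subset S$. A convex set which misses a point also misses half of each ball centered there. Hence, for every $L$, the set $\Omega_k$ eventually contains the disk $\{|x'|\le2L,\ x_N=0\}$. Then $T_k$ contains a horizontal disk of radius $L$, at whose center $d_i\ge L\,|\nu_i'|$. By \eqref{sumd},
\[
\kappa_{T_k}\ge\sum_i a_i\,|\nu_i^N|\ge1-\sum_i a_i\,|\nu_i'|\ge1-\frac1L .
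\]
This shows that $\kappa_{T_k}\to1$.

\medskip
\noindent{\bf Part 2: conclusion.} By Proposition \ref{prop:stretch}, we can replace $T_k$ with simplices such that
\[
\kappa_k:=\kappa_{T_k}\to1,\qquad\lambda_{p,q}(T_k)<\Lambda\,\kappa_k^{-\beta},
\]
and whose extremals $u_k$ satisfy \eqref{star}. Let $\mathfrak m_k,\zeta_k,c_k,\delta_k$ be given by Proposition \ref{prop:conc}. We translate all these objects so that $T_k\subset\kappa_k^{-1}S$ and, along a subsequence, $u_k$ converges to an extremal $v$ of $S$ as in Lemma \ref{lm:compact}. The factor $x_N+W_-$ in \eqref{conc2} becomes $x_N+1/\kappa_k$. The tensor
\[
p\,|\nabla v|^{p-2}\,\nabla v\otimes\nabla v-\Big(|\nabla v|^p-\frac pq\,\Lambda\,v^q\Big)\,\mathrm{Id}
\]
is continuous on $\overline S$. It is divergence free in $S$, since $v$ is stationary under inner variations. We pass to the limit in \eqref{conc2} and use the divergence theorem. For every compactly supported $\chi$ we get
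\[
\lim_{k\to\infty}\int\chi\,d\mathfrak m_k=\mathcal P_v\big(\chi\,(x_N+1)\,e_N\big)=\int_{\R^{N-1}}\chi\,\varrho\,dx',\qquad\varrho(x')=\frac{2\,(p-1)}{\beta\,\Lambda}\,|\nabla v(x',1)|^p .
\]
By \eqref{hopf} we have $\varrho>0$. Thus the first relation in \eqref{conc1} shows that $c_k$ is bounded. Along a subsequence $(\zeta_k,c_k,\delta_k)\to(\zeta,c,\delta)$, and
\[
4\,\delta\ge\int_{\R^{N-1}}|\langle x',\zeta\rangle-c|\,\varrho\,dx'>0 .
\]
The second relation in \eqref{conc1} now implies that $v=0$ on $\{\langle x',\zeta\rangle>c+2/\delta\}$. This contradicts \eqref{hopf}.
\end{proof}

\begin{remark}[Bounded sets]
Whenever \eqref{main} holds, inequality \eqref{sharp} is strict if $\Omega$ is bounded. Indeed, equality would force $w_\Omega=2R_\Omega$. Up to a similarity, an extremal of $\Omega$ would then be an extremal of $S$ with bounded support, against the strong maximum principle.
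\end{remark}

Section \ref{sec:3} is valid for every subcritical exponent, and so is the exclusion of almost flat counterexamples. What we lack in general is a way to discard simplices which are far from flat.

\begin{open}
Prove or disprove \eqref{sharp} for every $N\ge2$, every $1<p<\infty$ and every subcritical $q>p$, as well as for $q=\infty$ when $p>N$.
\end{open}

\begin{thebibliography}{99}

\bibitem{Br} L. Brasco, On principal frequencies and inradius in convex sets, Bruno Pini Math. Anal. Semin. (2018), arXiv:1808.09684.

\bibitem{BBP} L. Brasco, L. Briani, F. Prinari, Extremals for Poincar\'e-Sobolev sharp constants in Steiner symmetric sets, arXiv:2505.11084.

\bibitem{BM} L. Brasco, D. Mazzoleni, On principal frequencies, volume and inradius in convex sets, NoDEA Nonlinear Differential Equations Appl., {\bf 27} (2020), arXiv:1911.08256.

\bibitem{DP} F. Della Pietra, An optimal inequality between nonlinear eigenvalues in convex sets, arXiv:2610.25162.

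\bibitem{He} J. Hersch, Sur la fr\'equence fondamentale d'une membrane vibrante: \'evaluations par d\'efaut et principe de maximum, Z. Angew. Math. Phys., {\bf 11} (1960), 387--413.

\bibitem{Ka} R. Kajikiya, A priori estimate for the first eigenvalue of the $p-$Laplacian, Differential Integral Equations, {\bf 28} (2015), 1011--1028.

\bibitem{Ke} J. B. Keller, Lower bounds and isoperimetric inequalities for eigenvalues of the Schr\"odinger equation, J. Math. Phys., {\bf 2} (1961), 262--266.

\bibitem{LW} A. Laptev, T. Weidl, Sharp Lieb-Thirring inequalities in high dimensions, Acta Math., {\bf 184} (2000), 87--111.

\bibitem{Lie} G. M. Lieberman, Boundary regularity for solutions of degenerate elliptic equations, Nonlinear Anal., {\bf 12} (1988), 1203--1219.

\bibitem{Lio} P.-L. Lions, The concentration-compactness principle in the calculus of variations. The locally compact case, parts 1 and 2, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, {\bf 1} (1984), 109--145 and 223--283.

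\bibitem{PP} G. Pisante, F. Prinari, Sharp Makai-type inequalities for the best Poincar\'e-Sobolev constants, arXiv:2604.11973.

\bibitem{PZ} F. Prinari, A. C. Zagati, On the sharp Makai inequality, J. Convex Anal., {\bf 31} (2024).

\bibitem{Pr} M. H. Protter, A lower bound for the fundamental frequency of a convex region, Proc. Amer. Math. Soc., {\bf 81} (1981), 65--70.

\bibitem{Sa} G. Saracco, A complete characterization of maximizing sequences for reverse Cheeger-type inequalities, arXiv:2612.26272.

\bibitem{Va} J. L. V\'azquez, A strong maximum principle for some quasilinear elliptic equations, Appl. Math. Optim., {\bf 12} (1984), 191--202.

\end{thebibliography}

\end{document}
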